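# Error-Guided Planning for MDPs with Few Metastable Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider long-horizon planning in Markov decision processes that have a few nearly closed sets of states. Bertsekas and Castañon (1989) designed adaptive aggregation for such problems, but it has remained open whether the number of these sets, rather than the horizon or the number of states, can govern the cost of optimal control. We show that it can. Suppose that there are at most $k$ disjoint sets in which a policy can remain for more than $m$ steps in expectation. We propose Error-Guided Planning (EGP), a deterministic algorithm that finds an $\varepsilon$-optimal policy using a number of products with the transition matrix that is polynomial in $k$, $m$, and the logarithms of the horizon, the number of states, and $1/\varepsilon$. For polylogarithmic $k$ and $m$, it runs in nearly linear time. The transitions may be sparse and multichain, and the sets may be unknown and depend on the policy. Like Error-Guided Bellman Calibration, EGP bins states along an error axis. We also prove that deterministic algorithms need $\Omega(km)$ products.

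## 1 Introduction

Planning in a known or estimated Markov decision process (MDP) is a basic step of reinforcement learning. Consider $S$ states, $A$ actions, a transition matrix with $\mathrm{nnz}(P)$ nonzero entries, and effective horizon $H=1/(1-\gamma)$. Value iteration takes time $\tilde O(\mathrm{nnz}(P)H)$, and variance reduction gives $\tilde O(\mathrm{nnz}(P)+SAH^2)$ (Jin et al., 2024). Interior point methods depend only logarithmically on $H$, but take time $\tilde O(\mathrm{nnz}(P)\sqrt S+S^{2.5})$ (Lee and Sidford, 2014) or $\tilde O(S^2A+S^{2.5})$ (van den Brand et al., 2021). For a sparse problem with $H\ge S$, each of these bounds is at least quadratic in $S$.

Slow convergence often has a simple cause. Two regions that rarely communicate already force value iteration to take about $H$ steps, however quickly each region mixes. Bertsekas and Castañon (1989) proposed to treat chains with several ergodic classes by grouping states according to their Bellman residuals, without knowing the classes. Their work leaves open whether such an acceleration can be guaranteed:

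> *If an MDP has few metastable sets, can it be solved with a number of sweeps that is only polylogarithmic in the horizon and the number of states?*

For a fixed policy, one can try to deflate the slow eigenvectors. In control, the slow eigenvectors and the metastable sets change with the policy.

Our interest in this question comes from Error-Guided Bellman Calibration (GBC) of Morimura (2026), a method for value estimation. GBC keeps a base predictor, bins the states by a model of its error, and adds a correction. The bins follow the error rather than the predicted value, so one scalar axis can serve a state space of any size.

We propose Error-Guided Planning (EGP), which uses a similar binning in control. EGP builds a base predictor whose Bellman residual is large where the current policy rarely goes, and bins the states by that residual. It then tests additive corrections of the predictor with a short lookahead that rewards staying in the high-error bins. A passed test certifies the policy. A failed test supplies a new direction of correction, and polynomially many failures yield a better policy.

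We make three contributions.

- **Algorithmic.** EGP is deterministic and accesses the transition matrix only through products with vectors. It is given no partition, features, or reference distribution (Section 3).
- **Theoretical.** We answer the question affirmatively (Theorem 7). Polynomial dependence on both the number of metastable sets and their time scale is necessary for deterministic algorithms (Theorem 8).
- **Structural.** The assumption covers MDPs with few ergodic classes, MDPs satisfying Doeblin's condition, and sparse empirical models of MDPs with bounded transition densities (Section 5).

**Related work.** The closest predecessors are Bertsekas and Castañon (1989) and GBC; Section 3.2 compares EGP with the latter. Deflated dynamics value iteration (Lee et al., 2025) removes several slow eigenvalues in policy evaluation, but only the leading one in control. Akian and Gaubert (2013) obtain discount-free bounds when every policy returns quickly to one distinguished state. Singular perturbation methods (Delebecque and Quadrat, 1981) allow several classes, but use a known partition shared by all policies. We know of no earlier bound for control in terms of the number of metastable sets, and the formalization below is ours. Appendix C discusses further work and credits the tools in our proofs.

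## 2 Setup

**MDP and cost model.** The MDP has $S\ge2$ states, finitely many actions, kernel $P(s'\mid s,a)$, rewards $r(s,a)\in[0,1]$, and discount $\gamma\in(0,1)$. A stationary policy $\pi$ has kernel $P_\pi$, Bellman operator $T_\pi v=r_\pi+\gamma P_\pi v$, and value $V^\pi$. The optimal value is $V^*$. Given $\varepsilon\in(0,1]$, we seek $\pi$ with $\|V^*-V^\pi\|_\infty\le\varepsilon$.

We view $P$ as an $SA\times S$ matrix. A *product* is an evaluation of $Pv$ or of $\lambda P$. Running time counts exact arithmetic operations, including square roots. We write $L:=\log(2SH/\varepsilon)$.

**Metastable sets.** The exit time of a set $E$ is $\min\{t\ge0:s_t\notin E\}$. We call $E$ an *$m$-trap* if its expected exit time exceeds $m$ for some initial state and some policy. The policy may depend on the history, although deterministic stationary policies attain the maximum.

**Assumption 1 (Few traps).** For integers $k,m\ge1$, there are no $k+1$ pairwise disjoint $m$-traps.

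Every MDP satisfies this with $k=S$ and $m=1$. The assumption does not limit how long a policy can stay in a trap.

**Flows.** For a vector $\lambda$ indexed by state-action pairs, let $d_\lambda(s):=\sum_a\lambda(s,a)$ and $D\lambda:=d_\lambda-\gamma\lambda P$. Write $\langle\cdot,\cdot\rangle$ for the ordinary dot product, and set $\Gamma_v(s,a):=r(s,a)+\gamma(Pv)(s,a)-v(s)$. For all $\lambda$ and $v$,
$$\langle\lambda,r\rangle=\langle D\lambda,v\rangle+\langle\lambda,\Gamma_v\rangle.\tag{1}$$
A *flow* is a vector $\lambda\ge0$. If $c:=D\lambda$ is positive, then $\lambda$ is the discounted occupancy of the policy $\pi(a\mid s)=\lambda(s,a)/d_\lambda(s)$ started from $c$, and $\langle\lambda,r\rangle=\langle c,V^\pi\rangle$. Products and ratios of vectors are entrywise, with $(\lambda f)(s,a):=\lambda(s,a)f(s)$.

**Constants.** We fix
$$C=256m(k+1),\qquad B=\lceil\log_2(8CHS^2)\rceil,\qquad n=12mB,\qquad \eta=2^{-3B},$$
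$$M=140n^2C,\qquad J=32n(C+1)^2,\qquad \alpha=\frac1{4BC},\qquad \rho=\frac1{24C},\qquad \beta=\frac1{128B^2J^2},$$
$$\tau_0=\frac{\varepsilon}{12S^2},\qquad N_{\rm up}=512nB^2C^2\Big\lceil1+\log_2\frac H{\tau_0}\Big\rceil,\qquad \delta=\frac{\alpha\tau_0}{48S^2H^2(N_{\rm up}+2)}.$$

**Sticky sets.** A set $E$ is *sticky* if some policy and initial state give $\Pr(s_0,\dots,s_{4m-1}\in E)\ge1/2$. Dynamic programming decides this with at most $4m$ products. If $E$ is not sticky, then splitting $n$ steps into $3B$ pieces shows that, for every policy and time $t$,
$$\Pr(s_t,\dots,s_{t+n-1}\in E\mid\text{history up to }s_t)\le\eta.\tag{2}$$

## 3 Error-Guided Planning

### 3.1 Algorithm

EGP keeps a weight on each state, initially one. Let $\mu$ be the normalized weights and $\|f\|_\mu:=\mathbb E_\mu[f^2]^{1/2}$. At several points the algorithm *audits* a set $E$ with $\mu(E)\le1/C$. If $E$ is sticky, it doubles the weights on $E$ and restarts. Otherwise it continues, and Eq. (2) applies to $E$.

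Between restarts, EGP keeps a scale $\tau\in[\tau_0,H]$ and a flow $\lambda$ that is *admissible*, meaning $|D\lambda-\mu|\le(\tau_0/H)\mu$. We write $d=d_\lambda$, $c=D\lambda$, and $\pi$ for the policy of $\lambda$. Updates of $\lambda$ increase
$$\Phi_\tau(\lambda):=\langle\lambda,r\rangle/\tau+\mathbb E_\mu\log(d/\mu).$$

The *error axis* is $\hat e:=\tau\mu/d$, and the bin edges are $e_j:=2^{j+1-B}\tau$ for $0\le j\le B$. Lemma 2 shows that $\mu\ge S^{-2}$, so admissibility gives
$$d\ge c\ge\frac\mu2\ge\frac1{2S^2},\qquad\|c\|_1\le2,\qquad\|d\|_1\le2H,\qquad e_0<\hat e\le e_B.\tag{3}$$
Let $\bar e$ be $\hat e$ rounded up to a bin edge, so that $\hat e\le\bar e<2\hat e$. For a set $X$ of excluded states, let $\bar e_X$ equal $e_B$ on $X$ and $\bar e$ elsewhere.

The base predictor solves $\hat v-T_\pi\hat v=\hat e$. A function $\xi$ with $\|\xi\|_\mu\le3\rho$ specifies the additive correction $-(I-\gamma P_\pi)^{-1}(\hat e\xi)$. We compute the corrected predictor $v$ and a stopping fee $\zeta$ satisfying
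$$\|v-T_\pi v-\hat e(1-\xi)\|_\infty\le\delta,\qquad\zeta:=\sum_{t<n}(\gamma P_\pi)^t\big[\hat e(1+|\xi|)\big].\tag{4}$$

The predictor is tested by lookahead. An *excursion* consists of a history-dependent policy, a stopping time $\sigma\le(B+1)M$, and an offset $o\in\{0,\dots,n-1\}$. Its *blocks* are the intervals $I=\{o+jn,\dots,o+(j+1)n-1\}$, $j\ge0$, that lie in $[0,\sigma)$. The *credit* of a block is $\chi_X(I):=\gamma^{\max I}\min_{t\in I}\bar e_X(s_t)$. Maximizing over excursions from $s$, define
$$(U_Xv)(s):=\max\ \mathbb E\Big[\sum_{t<\sigma}\gamma^tr(s_t,a_t)+\gamma^\sigma(v-2\zeta)(s_\sigma)+\frac14\sum_I\chi_X(I)\Big].\tag{5}$$
Besides the state, a maximizer needs to remember only the time, the offset, and the lowest bin seen in the current block. Backward induction therefore computes $U_Xv$ with $O(nB^2M)$ products. A forward pass of the same cost gives the visit counts, end distribution, and credits of the maximizers from any initial measure.

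> **Procedure Test$(\xi)$**
>
> 1. Compute $v$ and $\zeta$ as in Eq. (4). Set $X_0:=\{\zeta>8nC\hat e\}$.
> 2. For $i=0,\dots,B-1$, compute $\varphi_i:=(U_{X_i}v-v)_+/\hat e$. If $\mathbb E_\mu\varphi_i>\alpha$, return the cut constructed in Appendix A.4. Otherwise set $X_{i+1}:=X_i\cup\{\varphi_i>1\}$.
> 3. Audit $X_B$ and return *certified*.

Since $\gamma dP_\pi=d-c\le d$, we have $\langle d,\zeta\rangle\le2n\tau$, that is, $\mathbb E_\mu[\zeta/\hat e]\le2n$. By Markov's inequality, every set formed by the test satisfies
$$\mu(X_i)\le\frac1{4C}+B\alpha=\frac1{2C}.\tag{6}$$

To define cuts, we use the time reversal of the current flow,
$$(Qf)(s'):=\frac{\gamma}{d(s')}\sum_sd(s)f(s)P_\pi(s'\mid s).$$
It satisfies $D(\lambda f)=d\,(I-Q)f$ and $Q1=1-c/d\le1-1/(4HS^2)$. A *cut* is a signed state-action vector $\Delta$ together with a function $g$ such that
$$\|D\Delta\|_1\le\delta,\qquad\Delta\ge\lambda(g-\tfrac12),\qquad d_\Delta\ge dg,\qquad\|(I-Q)g\|_\infty\le1.\tag{7}$$
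Thus $\Delta$ is a direction in which to move the flow, and $g$ bounds the relative change of occupancy from below. Its value is $\mathrm{val}(\Delta,g):=\langle\Delta,r\rangle/\tau+\mathbb E_\mu g$. Cuts form a convex set, and the value is linear.

In Algorithm 1, operators act on $L^2(\mu)$, with $(g\otimes g)f:=g\,\mathbb E_\mu[gf]$ and $\|f\|_\Lambda^2:=\mathbb E_\mu[f\,\Lambda f]$.

> **Algorithm 1: Error-Guided Planning**
>
> 1. At the start and at each restart, compute a flow $\lambda$ of any policy with $\|D\lambda-\mu\|_1\le\delta$. Set $\tau:=H$.
> 2. *Calibration.* Set $\xi_1:=0$ and $\Lambda_1:=\rho^{-2}I$. For $i=1,\dots,\beta^{-2}$:
>    - If $\|\xi_i\|_\mu>3\rho$, leave the loop. Otherwise run Test$(\xi_i)$.
>    - If it certifies and $\tau\le2\tau_0$, return $\pi$. If it certifies and $\tau>2\tau_0$, halve $\tau$ and begin line 2 afresh.
>    - Otherwise record the cut $(\Delta_i,g_i)$. If $g_i=0$, leave the loop.
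>    - With $b_i:=\|g_i\|_{\Lambda_i^{-1}}$, set $\Lambda_{i+1}:=\Lambda_i+\beta\,g_i\otimes g_i/b_i^2$ and $\xi_{i+1}:=\xi_i+\beta\Lambda_{i+1}^{-1}g_i/b_i$.
> 3. *Update.* Find a convex combination $(\Delta,g)$ of the cuts from this loop with $\mathrm{val}(\Delta,g)-\rho\|g\|_\mu\ge\alpha/16$. Audit $\{|g|>\sqrt C\|g\|_\mu\}$. Add $\Delta/(4n+48C\|g\|_\mu)$ to $\lambda$ and go to line 2.

### 3.2 Comparison with GBC

EGP shares with GBC the Bellman residual as its conditioning axis, a histogram along that axis, and an additive correction of a retained predictor. GBC makes the correction constant on each bin. Its bound for residual-based axes then contains an inherent Bellman error, which vanishes only if the next error level depends on the state solely through the current level. EGP instead uses the bins in the lookahead of Eq. (5) and learns the directions of correction from failed tests. It needs no such condition on the dynamics.

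## 4 Theory

We first derive a reference measure and low-dimensional structure from Assumption 1 (Section 4.1). We then analyze the two outcomes of the test (Section 4.2) and combine them into the complexity bound (Section 4.3). The proofs appear in Appendices A and B. Statements about $Q$ and the test assume $\mu\ge S^{-2}$, an admissible flow, and $\tau\in[\tau_0,H]$.

### 4.1 Low-Dimensional Structure from Few Traps

**Lemma 2 (Reference measure).** *Under Assumption 1, there is a distribution $\mu^*$ with $\mu^*(E)\ge4/C$ for every sticky set $E$. Algorithm 1 restarts at most $(C/2)\log_2S$ times, and $\mu\ge S^{-2}$ throughout.*

Different policies can have overlapping traps, and the total number of traps can be exponential. The lemma shows that one distribution nevertheless gives substantial mass to every sticky set. The algorithm never has to find this distribution.

**Proposition 3 (Low-dimensional structure).** *Let $R$ be $Q$, or $\gamma P_\pi$ for any stationary policy $\pi$.*

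*(i) If $E$ is not sticky, then every function $f$ satisfies*
$$\|f\|_\infty\le\max_{s\notin E}|f(s)|+2n\|(I-R)f\|_\infty.$$

*(ii) Under Assumption 1, the average $K:=J^{-1}\sum_{t<J}R^t$ can be written as $F+G$ with $\operatorname{rank}F\le C$ and $\|G\|_{\infty\to\infty}\le1/4$.*

Part (ii) confines the large components of all cuts to one subspace of dimension at most $C$. It also lets us solve the algorithm's linear systems with few products (Lemma 10).

### 4.2 Certificates, Cuts, and Progress

**Proposition 4 (Certificate).** *If Test$(\xi)$ certifies, then $\langle c,V^*-V^\pi\rangle\le3\tau$.*

The proof divides an optimal trajectory into excursions. It stops in a high-error bin only after a long stay in such bins, so the credits pay for the stopping fees.

**Proposition 5 (Cut).** *If Test$(\xi)$ neither certifies nor restarts, it returns a cut with $\mathrm{val}(\Delta,g)-\mathbb E_\mu[g\xi]\ge\alpha/4$.*

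To first order, the logarithm in $\Phi_\tau$ rewards a visit to $s$ by $\hat e(s)/\tau$. This overstates the gain if visits pile up on a few states. The test therefore credits only the lowest bin of each block. Almost every block leaves the small set of overloaded states, so a constant fraction of this credit is realized.

Neither proposition uses Assumption 1. The next one uses it to bound the length of the calibration loop.

**Proposition 6 (Progress).** *Under Assumption 1, whenever line 3 is reached, some convex combination of the recorded cuts has $\mathrm{val}(\Delta,g)-\rho\|g\|_\mu\ge\alpha/8$. Unless its audit causes a restart, line 3 keeps $\lambda$ nonnegative, changes $D\lambda$ by at most $\delta$ in $\ell_1$, and increases $\Phi_\tau$ by at least $1/(256nBC^2)$.*

### 4.3 Complexity Bounds

**Theorem 7 (Planning with few traps).** *Under Assumption 1, Algorithm 1 returns a stationary policy with $\|V^*-V^\pi\|_\infty\le\varepsilon$ using*
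$$\mathrm{poly}(k,m,L)\ \text{products}\qquad\text{and}\qquad\mathrm{nnz}(P)\cdot\mathrm{poly}(k,m,L)\ \text{operations}.$$
*The same bounds hold for estimating $V^*$ to accuracy $\varepsilon$ in $\|\cdot\|_\infty$. They can be attained without knowing $k$ or $m$.*

For a sparse MDP with polylogarithmic $A$, $k$, and $m$, and with $H$ and $1/\varepsilon$ polynomial in $S$, the running time is $\tilde O(S)$. The bounds in Section 1 are at least $S^2$ once $H\ge S$.

**Theorem 8 (Lower bound).** *Let $k,m\ge2$ and $\ell:=\lfloor(k-1)m/6\rfloor\ge2$. Consider one-action MDPs with $S=\ell^3+1$ and $H=\ell$ that satisfy Assumption 1. A deterministic algorithm that accesses $P$ only through products and estimates $V^*$ to accuracy $1/16$ in $\|\cdot\|_\infty$ needs at least $\ell-1$ products in the worst case.*

Here $L=O(\log(km))$, so neither $k$ nor $m$ can be moved inside a logarithm in Theorem 7.

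## 5 Examples

**Proposition 9 (Sufficient conditions).** *Assumption 1 holds in each of the following cases.*

*(i) Few ergodic classes. For each deterministic stationary $\pi$, there are $k$ distributions such that every row of $t^{-1}\sum_{i=1}^tP_\pi^i$ is within total variation distance $1/4$ of their convex hull. Then one may take $m=4t$.*

*(ii) Doeblin's condition. There is a distribution $\nu$ such that $\nu(E)\le1/k$ implies $P_\pi^t(s,E)\le1-\theta$ for every $s$ and every deterministic stationary $\pi$. Then one may take $m=\lceil t/\theta\rceil$.*

*(iii) Sampled models. A kernel satisfies $P_0(\cdot\mid s,a)\le C_0\nu$ for a distribution $\nu$ and all $(s,a)$. Let $h:=\lceil\log_2S\rceil+1$, and let $P$ be the empirical kernel of $N\ge4h\log_2(4SA/\theta)$ independent samples per pair, where $\theta\in(0,1)$. With probability at least $1-\theta$, one may take $k=\lceil12hC_0\rceil$ and $m=2h$.*

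In case (i), the classes may depend on the policy and may communicate at arbitrarily small rates. Uniformly mixing MDPs are the special case $k=1$. Case (ii) includes densities bounded by $C_0$, with $k=\lceil2C_0\rceil$ and $m=2$.

Case (iii) goes beyond both mixing and bounded densities. The empirical model can be multichain and have only polylogarithmically many successors per pair, so that it admits no useful density bound. For polylogarithmic $C_0$, Theorem 7 still solves it in time nearly linear in the number of samples.

## 6 Conclusion

The number of metastable sets and their time scale control the cost of planning, up to a polynomial and logarithmic factors. EGP attains this by testing a corrected predictor along its error axis and learning a reference measure from the sticky sets it encounters.

**Limitations.** The polynomial in Theorem 7 has high degree and does not match Theorem 8, and we make no claim of practical speed. We work in exact arithmetic and do not analyze bit complexity. Our guarantee is for a new algorithm, not for the original iteration of Bertsekas and Castañon (1989). Assumption 1 concerns all policies, and we do not know whether it suffices to impose it on an optimal policy. The lower bound does not cover randomized algorithms.

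## A Proofs

In the appendices, a matrix norm without a subscript is $\|\cdot\|_{\infty\to\infty}$.

### A.1 Proof of Lemma 2

*Step 1 (Existence).* Suppose that no such $\mu^*$ exists. By the minimax theorem, there is a random sticky set that contains each state with probability less than $4/C$. Fix a witnessing policy and initial state for every sticky set, and draw independent copies $E_1,\dots,E_{2k+2}$.

Given these sets, let $x_i$ be the probability that the first $4m$ states of the witness trajectory of $E_i$ meet $\bigcup_{j\ne i}E_j$. By independence,
$$\mathbb Ex_i\le4m(2k+1)\cdot\frac4C<\frac18.$$
Hence in some outcome at least $k+1$ indices have $x_i<1/4$. For each of them, $E_i\setminus\bigcup_{j\ne i}E_j$ has exit time at least $4m$ with probability greater than $1/4$. These sets are disjoint $m$-traps, which contradicts Assumption 1.

*Step 2 (Restarts).* Let $W$ be the total weight after $t$ restarts. Audited sets have $\mu(E)\le1/C$, so $W\le S(1+1/C)^t\le S\,2^{2t/C}$. Each restart raises the $\mu^*$-average of the base-two logarithms of the weights by at least $4/C$, so $\log_2W\ge4t/C$. Thus $2t/C\le\log_2S$ and $W\le S^2$. Every weight is at least one, so $\mu\ge S^{-2}$. ∎

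### A.2 Proof of Proposition 3

*Step 1 (Maximum principle).* Let $R_E$ be $R$ with the rows outside $E$ set to zero. If $R=\gamma P_\pi$, Eq. (2) gives $R_E^n1\le\eta$. If $R=Q$, then $d\,(R_E^n1)$ is the discounted end measure of the paths that start from $d$ and have $s_1,\dots,s_n\in E$. Its mass is at most $2H\eta$, so $R_E^n1\le4HS^2\eta$ by Eq. (3). In both cases $\|R_E^n\|\le1/2$, and hence $\sum_tR_E^t1\le2n$.

Iterating $f=1_{E^c}f+1_E(I-R)f+R_Ef$ gives
$$f=\sum_{t\ge0}R_E^t\big[1_{E^c}f+1_E(I-R)f\big].$$
Since $1_{E^c}\le(I-R_E)1$, we also have $\sum_tR_E^t1_{E^c}\le1$. This proves (i).

*Step 2 (Nearly invariant subspaces).* The set $\{f^2>(C/4)\|f\|_{\mu^*}^2\}$ has $\mu^*$-measure less than $4/C$, so it is not sticky. Let $\mathcal V$ be a subspace on which $\|(I-R)f\|_\infty\le\|f\|_\infty/(4n)$. Part (i) gives $\|f\|_\infty\le\sqrt C\|f\|_{\mu^*}$ on $\mathcal V$. Thus $\|\cdot\|_{\mu^*}$ is a norm on $\mathcal V$, and an orthonormal basis $(\phi_i)$ satisfies $\sum_i\phi_i(s)^2\le C$ at every state. Averaging over $\mu^*$ gives $\dim\mathcal V\le C$.

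*Step 3 (Low-rank approximation).* If $\operatorname{rank}K\le C$, take $G=0$. Otherwise let $V_j$ be the maximum of $|\det[(Kf_a)(s_b)]_{a,b\le j}|$ over states $s_b$ and functions with $\|f_a\|_\infty\le1$. Both $V_C$ and $V_{C+1}$ are positive.

Take a maximizer for $V_C$. Let $Ff$ be the combination of $Kf_1,\dots,Kf_C$ that agrees with $Kf$ at $s_1,\dots,s_C$. By the Schur complement formula, $(Kf-Ff)(s)$ is a determinant of order $C+1$ divided by $\pm V_C$. Hence $\|K-F\|\le V_{C+1}/V_C$.

Suppose this ratio exceeds $1/4$, and take a maximizer for $V_{C+1}$. By Cramer's rule, the inverse of its matrix has entries of magnitude less than $4$. Every combination $f=\sum_ax_af_a$ then satisfies $\|f\|_\infty\le\|x\|_1\le4(C+1)^2\|Kf\|_\infty$. Since $(I-R)K=(I-R^J)/J$,
$$\|(I-R)Kf\|_\infty\le\frac2J\|f\|_\infty\le\frac{\|Kf\|_\infty}{4n}.$$
These functions $Kf$ form a space of dimension $C+1$, contradicting Step 2. ∎

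### A.3 Proof of Proposition 4

Run an optimal stationary policy from the measure $c$, and let $\mathbb E$ denote integration over its trajectories. Divide time into consecutive blocks of length $n$, starting at zero. Set $Z(X):=\mathbb E\sum_I\chi_X(I)$.

*Step 1 (Choice of a round).* Every $\bar e_X$ takes values in $[e_1,e_B]$, so $Z(X_B)\le2^{B-1}Z(X_0)$. Hence some $i<B$ has $Z(X_{i+1})\le2Z(X_i)$. Fix this $i$.

*Step 2 (Division into excursions).* Set $t_0=0$. Starting at $t_{j-1}$, form consecutive windows of $M$ steps, numbered $0,\dots,B$. Let $t_j$ be the first time $t$ at which $s_t\notin X_{i+1}$ and $\bar e(s_t)\le e_\ell$, where $\ell$ is the number of the window containing $t$. If there is no such time, let $t_j$ be the last time of window $B$, and call the stop *forced*.

Let $\ell_j$ be the window containing $t_j$. Since $\bar e>e_0$, we have $\ell_j\ge1$ and $t_j\ge jM$. Define
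$$Y:=\mathbb E\sum_{j\ge1}\gamma^{t_j}e_{\ell_j}.$$
No stop occurs in window $\ell_j-1$, so $\bar e_{X_{i+1}}\ge e_{\ell_j}$ throughout it. That window contains at least $M/n-1$ blocks, all ending before $t_j$. These windows are disjoint for different $j$. Therefore
$$2Z(X_i)\ge Z(X_{i+1})\ge(140nC-1)Y.\tag{8}$$

*Step 3 (Telescoping).* Given the past, the segment from $t_{j-1}$ to $t_j$ is an excursion with offset $(-t_{j-1})\bmod n$. Its expected payoff in Eq. (5) with $X=X_i$ is at most $(v+\hat e\varphi_i)(s_{t_{j-1}})$.

A block that lies in no interval $[t_{j-1},t_j)$ contains some $t_j$ with $j\ge1$, and its credit is at most $\gamma^{t_j}e_{\ell_j}$. The excursions thus collect total credit at least $Z(X_i)-Y$. Multiplying the payoff bounds by $\gamma^{t_{j-1}}$ and summing gives
$$\langle c,V^*-v\rangle\le\langle c,\hat e\varphi_i\rangle+\mathbb E\sum_{j\ge1}\gamma^{t_j}(2\zeta+\hat e\varphi_i)(s_{t_j})-\frac{Z(X_i)-Y}4.\tag{9}$$

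*Step 4 (Fees).* The first term is at most $\langle d,\hat e\varphi_i\rangle\le\alpha\tau$. A stop that is not forced lies outside $X_0$ and has $\varphi_i\le1$. There $2\zeta+\hat e\varphi_i\le(16nC+1)e_{\ell_j}$.

At any state, Eq. (3) gives
$$2\zeta+\hat e\varphi_i\le2S^2\langle d,2\zeta+\hat e\varphi_i\rangle\le10nS^2\tau.$$
A forced stop requires a whole window inside the audited set $X_B$, which has conditional probability at most $\eta$. Since $\sum_{j\ge1}\gamma^{jM}\le H/M$, forced stops contribute at most $(2\eta H/M)\cdot10nS^2\tau\le\tau/2$. Eqs. (8) and (9) now yield
$$\langle c,V^*-v\rangle\le\tau+\Big(16nC+\frac54-\frac{140nC-1}8\Big)Y\le\tau.$$
Finally, Eqs. (1) and (4) give
$$\langle c,v-V^\pi\rangle=\langle d,v-T_\pi v\rangle\le\tau\,\mathbb E_\mu[1-\xi]+2H\delta\le2\tau.$$
Adding the last two bounds proves the claim. ∎

### A.4 Proof of Proposition 5

Write $X=X_i$ and $\varphi=\varphi_i$ for the round with $\mathbb E_\mu\varphi>\alpha$, and let $\theta:=1\{\varphi>0\}$. Run the maximizing excursions from the measure $\theta d$, whose mass is at most $2H$.

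Let $y$ be their discounted state-action visit counts before stopping, $\nu$ their discounted end measure, and $\tau z$ their total expected credit. Set $p:=\langle\nu,\zeta\rangle/\tau$. Then $Dy=\theta d-\nu$ and $\|\nu\|_1\le2H$. Integrating Eq. (5) against $\theta d$ and using Eq. (1) gives
$$\langle y,\Gamma_v\rangle/\tau=\mathbb E_\mu\varphi+2p-z/4.\tag{10}$$

*Step 1 (The credit is realized).* Let $w:=\min\{d_y/d,\,Cz\}$ and $O:=\{d_y/d>Cz\}$. We claim that
$$\mathbb E_\mu w\ge z/2-\alpha/8.\tag{11}$$
This is immediate if $\mu(O)>1/(2C)$. Otherwise $\mu(X\cup O)\le1/C$ by Eq. (6), and the procedure audits $X\cup O$.

A visit at time $t$ to a state outside $O$ contributes $\gamma^t\hat e(s_t)/\tau$ to $\mathbb E_\mu w$. A block $I$ that contains a state outside $X\cup O$ therefore contributes at least $\chi_X(I)/(2\tau)$. By Eq. (2), the remaining blocks have total expected credit at most $2H\cdot H\eta\cdot2\tau$. Hence $\mathbb E_\mu w\ge z/2-2H^2\eta$, and $2H^2\eta\le\alpha/8$.

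*Step 2 (Smoothing the end measure).* Let $q_t:=Q^t(\nu/d)$, so that $dq_t=\nu(\gamma P_\pi)^t$. The definition of $\zeta$ gives
$$\sum_{t<n}\mathbb E_\mu[q_t(1+|\xi|)]=p.\tag{12}$$
Thus $E:=\{\sum_{t<n}q_t>Cp\}$ has $\mu(E)\le1/C$, and the procedure audits it.

With $Q_E$ as in Appendix A.2, induction gives $q_t\le Cp+Q_E^t(1_Eq_0)$ for $t<n$. The measure $d\,Q_E^{n-1}(1_Eq_0)$ comes from paths with $n$ consecutive states in $E$, so its mass is at most $2H\eta$. By Eq. (3),
$$\|q_n\|_\infty\le\|q_{n-1}\|_\infty\le Cp+4HS^2\eta\le Cp+1.$$

*Step 3 (Construction).* Using Lemma 10 with the row vector $df$ as the unknown, compute $f$ such that $\|d[(I-Q)f-q_n+\theta]\|_1\le\delta$. Set
$$u:=f+\sum_{t<n}q_t,\qquad\Delta:=y+\lambda u,\qquad g:=w+f,\qquad\kappa:=2+Cp+2Cz.$$
The procedure returns $(\Delta/\kappa,g/\kappa)$. We check the conditions of Eq. (7).

- Since $(I-Q)\sum_{t<n}q_t=q_0-q_n$, we have $D\Delta=d[(I-Q)f-q_n+\theta]$. So $\|D\Delta\|_1\le\delta$.
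- We have $\Delta\ge\lambda f=\lambda(g-w)$ and $w\le\kappa/2$.
- We have $d_\Delta\ge d_y+df\ge dg$.
- Step 2 gives $\|(I-Q)g\|_\infty\le(Cp+1)+2S^2\delta+2Cz\le\kappa$.

*Step 4 (Value).* Eq. (3) gives $\|\hat e(1-\xi)\|_\infty\le4S^2H$, so $\|v\|_\infty\le5S^2H^2$. The matrix $(I-\gamma P_\pi)^{-1}$ multiplies the $\ell_1$ norm of a row vector by at most $H$. Hence $\|df\|_1\le5H^2$ and $\|du\|_1\le7H^2$. By Eqs. (1) and (4),
$$\langle\Delta,r\rangle\ge\langle y,\Gamma_v\rangle-\tau\,\mathbb E_\mu[u(1-\xi)]-12S^2H^2\delta,$$
and $12S^2H^2\delta\le\alpha\tau/4$. Substituting Eqs. (10) and (12) gives
$$\mathrm{val}(\Delta,g)-\mathbb E_\mu[g\xi]\ge\mathbb E_\mu\varphi+p-\frac z4+\mathbb E_\mu[w(1-\xi)]-\frac\alpha4.$$
Here $\mathbb E_\mu[w\xi]\le3\rho Cz=z/8$. By Eq. (11), the right-hand side is at least $\alpha/2+p+z/8\ge\kappa\alpha/4$. Dividing by $\kappa$ proves the claim. ∎

### A.5 Proof of Proposition 6

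Let $N:=\beta^{-2}$. Suppose that some $\xi$ with $\|\xi\|_\mu\le\rho$ satisfies $\mathrm{val}(\Delta_i,g_i)-\mathbb E_\mu[g_i\xi]\le\alpha/8$ for every recorded cut. Steps 1 and 2 derive a contradiction.

*Step 1 (Many cuts are long).* Proposition 5 gives $\mathbb E_\mu[g_i(\xi-\xi_i)]\ge\alpha/8$, so $g_i\ne0$. Let
$$x_i:=\mathbb E_\mu[g_i(\xi-\xi_i)]/b_i,\qquad\psi_i:=\|\xi-\xi_i\|_{\Lambda_i}^2.$$
Then $0<x_i\le\sqrt{\psi_i}$. Expanding the update gives
$$\psi_{i+1}=\psi_i+\beta x_i^2-2\beta x_i+\frac{\beta^2}{1+\beta}.$$
If $\psi_i\le2$, this is at most $\psi_i-\beta x_i/2+\beta^2$. Since $\psi_1\le1$ and $N\beta^2=1$, induction gives $\psi_i\le2$ throughout. Hence $\|\xi_i\|_\mu\le(1+\sqrt2)\rho$, and the loop runs for all $N$ iterations.

Summing gives $\sum_ix_i\le4/\beta$. The set $\mathcal I:=\{i:x_i\le8\beta\}$ therefore has at least $N/2$ elements, and $b_i\ge\alpha/(64\beta)$ for $i\in\mathcal I$.

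*Step 2 (Determinant).* Let $\Lambda':=\rho^{-2}I+\beta\sum_{i\in\mathcal I}g_i\otimes g_i/b_i^2$. The partial sum before term $i$ is dominated by $\Lambda_i$, so that term multiplies the determinant by at least $1+\beta$. Thus
$$\log\det(\rho^2\Lambda')\ge\frac N2\log(1+\beta)\ge\frac1{4\beta}=32B^2J^2.$$
Let $\Sigma$ be the Gram matrix of $(g_i)_{i\in\mathcal I}$ in $L^2(\mu)$. For $i\in\mathcal I$, we have $\beta\rho^2/b_i^2\le128B^2\beta^3=1/(NJ^2)$. Hence
$$\det(\rho^2\Lambda')\le\det\big(I+\Sigma/(NJ^2)\big).$$

Apply Proposition 3(ii) with $R=Q$. Eq. (7) gives $\|(I-K)g_i\|_\infty\le J/2$, and
$$g_i=(I-G)^{-1}Fg_i+(I-G)^{-1}(I-K)g_i.$$
Every $g_i$ is therefore within distance $J$ of the range of $(I-G)^{-1}F$, which has dimension at most $C$. By the Eckart–Young theorem, the eigenvalues of $\Sigma$ after the largest $C$ sum to at most $NJ^2$.

The bound on $Q1$ gives $\|g_i\|_\infty\le4HS^2$, so every eigenvalue is at most $N(4HS^2)^2$. It follows that
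$$\log\det(\rho^2\Lambda')\le C\log\big(1+(4HS^2)^2\big)+1\le2BC+1.$$
This contradicts the lower bound.

*Step 3 (Combination).* Every $\xi$ in the ball of radius $\rho$ thus has $\mathrm{val}(\Delta_i,g_i)-\mathbb E_\mu[g_i\xi]>\alpha/8$ for some $i$. The minimax theorem gives a convex combination with $\mathrm{val}(\Delta,g)-\rho\|g\|_\mu\ge\alpha/8$.

*Step 4 (Update).* Let $(\Delta,g)$ be the cut used in line 3, and let $t:=1/(4n+48C\|g\|_\mu)$. The audited set has $\mu$-measure at most $1/C$. If it is not sticky, Proposition 3(i) gives $\|g\|_\infty\le\sqrt C\|g\|_\mu+2n$, so $t\|g\|_\infty\le1/2$.

By Eq. (7), $\lambda+t\Delta\ge\lambda(1+tg-t/2)\ge0$ and $\|tD\Delta\|_1\le\delta$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $t\|g\|_\mu\le\rho/2$, the increase in $\Phi_\tau$ is at least
$$t\,\mathrm{val}(\Delta,g)-t^2\|g\|_\mu^2\ge\frac{\alpha/16+\rho\|g\|_\mu/2}{4n+48C\|g\|_\mu}\ge\min\Big\{\frac\alpha{64n},\frac\rho{96C}\Big\}\ge\frac1{256nBC^2}.\qquad∎$$

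### A.6 Proof of Theorem 7

*Step 1 (Number of updates).* Consider a run between restarts. Lemma 10 supplies the initial flow, which is nonnegative because $D\lambda>0$. After at most $N_{\rm up}+1$ updates,
$$\|D\lambda-\mu\|_1\le(N_{\rm up}+2)\delta\le\frac{\tau_0}{HS^2},$$
so the flow is still admissible.

Every admissible flow has $\langle\lambda,r\rangle\le\langle\mu,V^*\rangle+\tau$. When a scale $\tau$ begins, $\langle\lambda,r\rangle\ge\langle\mu,V^*\rangle-7\tau$. This is trivial for $\tau=H$, and otherwise follows from Proposition 4 at scale $2\tau$. Eq. (3) and Jensen's inequality place $\mathbb E_\mu\log(d/\mu)$ in $[-\log2,\log(2H)]$.

Hence $\Phi_\tau$ rises by at most $8+\log(4H)\le2B$ at each scale, and Proposition 6 allows at most $512nB^2C^2$ updates. There are at most $1+\log_2(H/\tau_0)$ scales. The run therefore has at most $N_{\rm up}$ updates and stays admissible. Lemma 2 bounds the number of runs.

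*Step 2 (Accuracy).* At termination, Proposition 4 and Eq. (3) give $0\le V^*-V^\pi\le6S^2\tau\le\varepsilon$. To estimate $V^*$, run the algorithm with $\varepsilon/2$ and evaluate $\pi$ by Lemma 10.

*Step 3 (Cost).* Each calibration loop makes at most $\beta^{-2}$ tests. A test uses at most two linear solves, two audits, $B$ lookaheads, one forward pass, and $O(n)$ further products. The operator $\Lambda_i^{-1}$ is stored as a multiple of the identity plus $i-1$ rank-one terms.

Line 3 maximizes a concave function of at most $\beta^{-2}$ weights to accuracy $\alpha/16$. This function is specified by the values and the Gram matrix of the cuts, whose entries are bounded by $\mathrm{poly}(S,H,1/\varepsilon)$. The ellipsoid method does this in $\mathrm{poly}(k,m,L)$ operations. Since $SA\le\mathrm{nnz}(P)$, both bounds follow.

*Step 4 (Unknown parameters).* Try $k=m=1,2,4,\dots$. Abandon a trial if it exceeds its budget of products or operations, or if admissibility, $\mu\ge S^{-2}$, or a residual bound fails. Any returned policy is correct, because Proposition 4 does not use Assumption 1. That assumption is preserved when $k$ and $m$ increase, so a trial succeeds once both are large enough. ∎

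### A.7 Proof of Theorem 8

*Step 1 (Instances).* Take $\ell$ layers of $w=\ell^2$ states and one absorbing state, with $\gamma=1-1/\ell$. For vectors $u_1,\dots,u_\ell\in[-1,1]^w$ with mean zero, the transition from layer $i$ to layer $i+1$ is
$$P(s'\mid s)=\frac{1+u_i(s)u_{i+1}(s')}w.$$
Layer $\ell$ pays $(1+u_\ell)/2$ and leads to the absorbing state. All other rewards are zero. On layer 1,
$$V^*=\frac{\gamma^{\ell-1}}2\Big(1+u_1\prod_{j=2}^\ell\frac{\|u_j\|_2^2}w\Big).$$

*Step 2 (Traps).* Let $E$ avoid the absorbing state, and call a layer heavy if $E$ contains more than a quarter of it. A step into any other layer lands in $E$ with probability at most $1/2$. The expected exit time is therefore at most $2$ plus the number of heavy layers, so an $m$-trap has at least $m-1\ge m/2$ heavy layers. A layer is heavy for at most three disjoint sets. Hence there are at most $1+6\ell/m\le k$ disjoint $m$-traps.

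*Step 3 (Adversary).* The intersection of $[-1,1]^w$ with a subspace of codimension at most $\ell$ has a vertex with at least $w-\ell$ coordinates equal to $\pm1$. We choose each $u_j$ as such a vertex, starting with $u_\ell$.

Suppose the algorithm makes $\ell-2$ queries, padding with zero queries if necessary. On query $t$, choose $u_{\ell-t}$ with mean zero and orthogonal to the restrictions of queries $1,\dots,t$ to its layer. Vectors chosen later are also orthogonal to query $t$. For either type of product, the answer thus depends only on $u_\ell,\dots,u_{\ell-t}$.

At the end, choose $u_1$ with mean zero and orthogonal to all queries. Both $u_1$ and $-u_1$ are consistent with every answer. At some state, the two values differ by at least $(1-1/\ell)^{2(\ell-1)}\ge\exp(-2)>1/8$. No estimate is within $1/16$ of both. ∎

## B Auxiliary Results

### B.1 Linear systems

**Lemma 10 (Policy evaluation).** *Under Assumption 1, for any stationary $\pi$, the systems $(I-\gamma P_\pi)x=b$ and $x(I-\gamma P_\pi)=b$ can be solved to $\ell_1$ residual $\delta'\|b\|_1$ with $O\big(J[C\log(2H)+\log(S/\delta')]\big)$ products.*

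*Proof.* After $j$ steps from zero, GMRES minimizes the Euclidean norm of the residual $p(\gamma P_\pi)b$ over polynomials of degree at most $j$ with $p(1)=1$ (Saad and Schultz, 1986). It uses $O(j^2S)$ operations besides applying $P_\pi$. The same holds for the transposed system. Changes of norm cost factors polynomial in $S$, so it suffices to find such a $p$, of the stated degree, with $\|p(\gamma P_\pi)\|\le\delta'/S^2$.

Take $K=F+G$ from Proposition 3 with $R=\gamma P_\pi$. Then $\|F\|\le5/4$. Also $\|K\|\le(1+\gamma)/2$, so $\|(I-K)^{-1}\|\le2H$. For complex $|z|\le2$, the matrix $W(z):=z(I-zG)^{-1}F$ has rank at most $C$ and norm at most $5$, and
$$I-zK=(I-zG)(I-W(z)).$$
Thus $h(z):=\det(I-W(z))=\sum_ih_iz^i$ is analytic on this disc, with $|h|\le6^C$. The matrix $(I-W(1))^{-1}=(I-K)^{-1}(I-G)$ has norm at most $3H$ and at most $C$ eigenvalues different from one. Hence $|h(1)|\ge(3H)^{-C}$.

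Each entry of $\operatorname{adj}(I-W)$ is the change in $\det(I-W)$ caused by adding one to a single entry. Its magnitude is therefore at most $7^{C+1}+6^C$. It follows that
$$h(z)(I-zK)^{-1}=\operatorname{adj}(I-W(z))\,(I-zG)^{-1}$$
extends analytically to the disc, with norm at most $4S\cdot7^{C+1}$. Its $j$th Taylor coefficient is $p_j(K)$, where $p_j(x):=\sum_{i\le j}h_ix^{j-i}$. Cauchy's estimates give
$$\|p_j(K)\|\le4S\cdot7^{C+1}2^{-j},\qquad|p_j(1)-h(1)|\le6^C2^{-j}.$$
For a suitable $j=O(C\log(2H)+\log(S/\delta'))$, the polynomial $p(x):=p_j\big(J^{-1}\sum_{t<J}x^t\big)/p_j(1)$ has the required properties. ∎

### B.2 Proof of Proposition 9

(i) Given disjoint $4t$-traps, combine their deterministic stationary witnesses into one policy. Suppose a set has mass at most $1/2$ under all $k$ distributions of this policy. From every state, it is left within $t$ steps with probability at least $1/4$, so it is not a $4t$-trap for this policy. Each distribution gives mass greater than $1/2$ to at most one of the disjoint sets, so there are at most $k$ of them.

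(ii) A set with $\nu(E)\le1/k$ has expected exit time at most $t/\theta$. Every trap therefore has $\nu(E)>1/k$.

(iii) Call $E$ light if $\nu(E)\le1/(12hC_0)$. Let $E'$ be the set of $s\in E$ with $P(E\mid s,a)\ge1/(2h)$ for some $a$. A binomial variable $Z$ satisfies $\Pr(Z\ge x)\le2^{-x}$ for $x\ge6\,\mathbb EZ$. For a fixed light $E$, the events $\{s\in E'\}$ are thus independent, and each has probability at most
$$A\,2^{-N/(2h)}\le\Big(\frac\theta{4S}\Big)^2.$$
By a union bound, the probability that some nonempty light set has $|E'|\ge|E|/2$ is at most $\sum_{j\ge1}(2S)^j(\theta/(4S))^j\le\theta$.

Outside this event, fix a light set $E_0$ and put $E_{i+1}:=E_i'$, so that $E_h=\emptyset$. From a state of $E_i\setminus E_{i+1}$, every action leaves $E_i$ with probability at least $1-1/(2h)$. Every policy therefore leaves $E_0$ within $h$ steps with probability at least $1/2$. Hence no light set is a $2h$-trap, and there are at most $12hC_0$ disjoint traps. ∎

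## C Extended Related Work

### C.1 Aggregation and acceleration

Bertsekas (2019) studies aggregation as an additive correction to a given function, and Chen et al. (2021) group states adaptively by value. Operator splitting (Rakhsha et al., 2022) accelerates planning when an accurate approximate model is supplied. Goyal and Grand-Clément (2019) accelerate the evaluation of reversible chains and prove a lower bound for first-order methods. Zurek and Chen (2025) give faster fixed-point methods for general multichain problems. A single policy can be evaluated in nearly linear time by randomized directed Laplacian solvers (Cohen et al., 2018), which read the entries of the matrix and do not address control.

### C.2 Sources of the techniques

Describing mixing by hitting times of large sets follows Peres and Sousi (2015). Small steps on a concave function of the occupancy are related to conservative policy iteration (Kakade and Langford, 2002) and maximum-entropy exploration (Hazan et al., 2019). The doubling of weights is the method of Clarkson (1995) and Brönnimann and Goodrich (1995). The calibration update is a normalized online Newton step (Hazan et al., 2007). Proposition 3 uses maximal-volume approximation (Goreinov and Tyrtyshnikov, 2001). Lemma 10 adapts determinant arguments for Krylov methods (Nevanlinna, 1993; Moret, 1997), and Theorem 8 uses a resisting oracle (Nemirovski and Yudin, 1983).
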